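# Estimation of the Mode Function from Ergodic Responses when Only the Covariates Are $\tilde\rho$-mixing

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $(X_i,Y_i)$ be stationary and ergodic, and let only the covariates $X_i$ be $\tilde\rho$-mixing, with no mixing rate. For continuous regular kernels, the kernel estimate of the conditional law, tested on bounded functions, is shown to be universally $L_1$-consistent under the i.i.d. bandwidth conditions $h_n\to0$, $nh_n^d\to\infty$. Convergence is in probability, and almost sure if $h_n$ decreases and $\sum n^{-2}h_n^{-d}<\infty$. For unimodal conditional laws with a unique mode, this gives an estimate of the mode function that is consistent in measure. The main tool is a law of large numbers for $\tilde\rho$-mixing matrices with no logarithmic loss in the dimension. For independent covariates and finitely valued responses we prove more: the shuffled sample is an i.i.d. sample up to $o(n)$ responses. No estimate is uniformly consistent on increasing compact sets under these hypotheses.

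**Keywords:** Conditional mode; universal consistency; $\tilde\rho$-mixing; ergodic responses; cut norm.

## 1. Introduction

Consider a stationary sequence $(X_i,Y_i)_{i\in\mathbb Z}$ in $\mathbb R^d\times\mathbb R$, observed for $1\le i\le n$. Write $\mu$ for the law of $X_0$ and $F(\cdot|x)$ for the distribution function of $Y_0$ given $X_0=x$. We want to estimate this conditional law and its mode $\Theta(x)$.

For i.i.d. pairs, local averaging is consistent whatever the law of the data (Stone [21]). For kernel estimates the conditions $h_n\to0$, $nh_n^d\to\infty$ suffice (Devroye and Krzyżak [13]). Extensions to dependent data usually require the *pair* to be mixing, as in Collomb *et al.* [10] and Walk [22], or restrict its conditional laws given the past, as in Chaouch *et al.* [9].

Ergodicity alone is not enough. Nobel [20], building on [1], proved that no regression estimate is consistent for all ergodic pairs, and the positive results [19], [23] need a known variation or Lipschitz bound. Kulkarni and Posner [17] allow arbitrary covariates, but with conditionally independent responses. Hanneke [16] and Blanchard and Jaillet [5] restrict only the dependence of the covariates, but they control a cumulative online loss, which does not give a convergent estimate.

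Arfi [3] states a theorem on uniform consistency of the kernel mode over increasing compact sets, in which $\tilde\rho$-mixing is imposed on $(X_i)$ alone. We take that hypothesis literally. It cannot give uniform convergence. With joint ergodicity, however, it gives universal $L_1$-consistency at no cost in the bandwidth. The responses may have arbitrarily long memory and may depend on all past and future covariates.

The estimate of the conditional law is the usual one,

$$F_n(y|x)=\frac{\sum_{i=1}^n 1_{\{Y_i\le y\}}K((x-X_i)/h_n)}{\sum_{i=1}^n K((x-X_i)/h_n)},$$

with equal weights when the denominator vanishes. For the mode, let $\mathcal C$ be a class of distribution functions $H$, each with a unique mode $\theta(H)$. Fix a sequence $(H_j)$ dense in $\mathcal C$ for the Lévy metric $d_L$. Put $\Theta_n(x)=\theta(H_j)$, where $j$ is the least index with

$$d_L(F_n(\cdot|x),H_j)\le \inf_l d_L(F_n(\cdot|x),H_l)+1/n.$$

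We prove that $F_n$ and $\Theta_n$ are consistent. For independent covariates and finitely valued responses we also prove a transfer theorem, which applies to every permutation-invariant procedure having an exponential bound in the i.i.d. case.

Several ideas are borrowed. Random splitting of a $\tilde\rho$-mixing sample goes back to Bradley [7] and Bryc and Smoleński [8]. The layers in Lemma 3.4 adapt the proof of the return times theorem [6]. Semidefinite relaxation for sparse independent graphs appears in [15], and regularization by powers of a resolvent in [2]. The link between coupling and concentration is due to Marton [18]. The main new technical step is Lemma 3.1, which yields the matrix law of Lemma 3.2. By comparison, the matrix inequality of [4] concerns the operator norm, assumes geometric absolute regularity, and involves logarithmic factors.

## 2 Assumptions and main results

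Let $\rho(\mathcal F,\mathcal G)$ denote the maximal correlation of two $\sigma$-fields. Put

$$\tilde\rho(k)=\sup\rho\big(\sigma(X_i,i\in S),\sigma(X_i,i\in T)\big),$$

where $S,T$ range over finite sets at distance at least $k$.

**Definition 2.1.** The sequence $(X_i)$ is $\tilde\rho$-mixing if $\tilde\rho(k)<1$ for some $k\ge1$.

The assumptions are as follows.

**A1** The sequence $(X_i,Y_i)$ is strictly stationary and ergodic.

**A2** The sequence $(X_i)$ is $\tilde\rho$-mixing.

**A3** $K$ is continuous and nonnegative, $K(0)>0$, and $\sum_{z\in\mathbb Z^d}\sup_{z+[0,1]^d}K<\infty$.

**A4** $h_n\to0$ and $nh_n^d\to\infty$.

**A5** $F(\cdot|x)\in\mathcal C$ for $\mu$-almost all $x$, and $\theta$ is continuous on $\mathcal C$ for weak convergence.

**Theorem 2.1.** *Under A1–A4, for every bounded Borel function $\psi$,*

$$\int\Big|\int\psi(y)\,F_n(dy|x)-E(\psi(Y_0)\mid X_0=x)\Big|\,\mu(dx)\to0 \tag{2.1}$$

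*in probability. If A5 also holds, then for every $\varepsilon>0$,*

$$\mu\{x:|\Theta_n(x)-\Theta(x)|>\varepsilon\}\to0 \tag{2.2}$$

*in probability. Both convergences are almost sure in either of the following cases:*

*(i) $h_n$ is nonincreasing and $\sum_n n^{-2}h_n^{-d}<\infty$;*

*(ii) the $X_i$ are independent.*

**Theorem 2.2.** *Assume A1, let the $X_i$ be independent, and let $Y_0$ take finitely many values. Let $\nu$ be the law of $(X_0,Y_0)$.*

*(a) Let $A_n$ be Borel sets of $n$-samples, invariant under permutations of the sample. If $\nu^{\otimes n}(A_n)\le e^{-cn}$ for some $c>0$ and all large $n$, then almost surely $(X_i,Y_i)_{i=1}^n\in A_n$ for only finitely many $n$.*

*(b) Let $\pi$ be an independent uniform permutation of $\{1,\dots,n\}$. On an enlarged space there are $Y'_1,\dots,Y'_n$ such that the pairs $(X_{\pi(i)},Y_i')$ are i.i.d. with law $\nu$ and*

$$E\,\#\{i:Y'_i\ne Y_{\pi(i)}\}=o(n).$$

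The next result shows that (2.2) cannot be made uniform, and that some restriction such as A5 is needed.

**Proposition 2.1.** *Let the $X_i$ be independent standard normal vectors, and let $\Theta_n$ be any sequence of estimates.*

*(a) Let $C_n$ be compact sets increasing to $\mathbb R^d$. There is a process satisfying A1, with conditional density smooth in $(x,y)$ and strictly log-concave in $y$, for which $\sup_{C_n}|\Theta_n-\Theta|$ does not tend to $0$ in probability.*

*(b) There is a process satisfying A1, whose conditional density is smooth, does not depend on $x$ and has a unique maximizer, for which (2.2) fails in probability.*

**Remark 2.1.** The mode is continuous on the class of *all* unimodal laws with a unique mode, that is, of all $H$ convex on $(-\infty,\theta)$ and concave on $(\theta,\infty)$ for exactly one $\theta$. Indeed, let $H_j\to H$ in this class. The modes cannot escape to infinity, since $H$ would then be convex or concave on $\mathbb R$. Every finite limit point is a mode of $H$. For this class, therefore, (2.2) requires no density, no moment and no continuity in $x$.

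**Remark 2.2.** For compactly supported $K$, A4 is necessary for universal validity of (2.1), already with i.i.d. pairs. Take $X_0$ uniform on a cube and $Y_0$ its first coordinate. If $h_n\not\to0$ the bias persists, and if $nh_n^d\not\to\infty$ a positive fraction of the windows stays empty along a subsequence. Condition (i) allows $nh_n^d=(\log n)^{1+\varepsilon}$. We do not know whether A1–A4 alone give almost sure convergence.

**Remark 2.3.** Bounded responses are uniform limits of finitely valued ones. Hence, for independent covariates and bounded, jointly ergodic responses, Theorem 2.2(a) has the following consequences.

- If $\mu$ has a density, the $k_n$-nearest neighbour regression estimate is strongly $L_1$-consistent whenever $k_n\to\infty$ and $k_n/n\to0$, by the exponential bound of [12].
- For countable classes $\mathcal G_n$ of functions bounded by $1$, we have $\sup_{g\in\mathcal G_n}|n^{-1}\sum_{i\le n}g(X_i)Y_i-Eg(X_0)Y_0|\to0$ almost surely as soon as this holds in mean for independent random signs. The required i.i.d. bound follows from symmetrization, contraction and the bounded differences inequality.

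Theorem 2.2 does not extend to A2. If $X_i=(\xi_i,\xi_{i+1})$ with i.i.d. uniform $\xi_i$, sample points share coordinates, and this event is $\nu^{\otimes n}$-null.

## 3 Preliminary results

Fix $r<1$. Call random elements $\xi_1,\dots,\xi_N$ *$r$-mixing* if, for every $S$, the groups $(\xi_t)_{t\in S}$ and $(\xi_t)_{t\notin S}$ have maximal correlation at most $r$. Square integrable functions $U,V$ of the two groups satisfy

$$(1-r)(\operatorname{Var}U+\operatorname{Var}V)\le\operatorname{Var}(U\pm V)\le(1+r)(\operatorname{Var}U+\operatorname{Var}V). \tag{3.1}$$

Comparing the two signs and averaging over $S$ gives the familiar bound

$$\operatorname{Var}\sum_t\psi_t(\xi_t)\le\frac{1+r}{1-r}\sum_t\operatorname{Var}\psi_t(\xi_t). \tag{3.2}$$

For a matrix $M$, let $\|M\|_1=\sum_{a,b}|M_{ab}|$, let $\|M\|_2$ be the Hilbert–Schmidt norm, and let $\ell(M)$ be the vector with entries $\ell(M)_a=\sum_b|M_{ab}|$. Euclidean length is written $|\cdot|$.

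**Lemma 3.1.** *There is a smooth map $\phi$, from symmetric $q\times q$ matrices to symmetric $q\times q$ matrices with rows of unit length, having the following properties.*

*(i) $g^TMg\le\operatorname{tr}(M\phi(M)^2)+q$ for all $g\in\{-1,1\}^q$.*

*(ii) Suppose that $\max_a\ell(M)_a\le\kappa$, and that symmetric matrices $E_1,\dots,E_N$ satisfy*

$$\sum_t\|E_t\|_1^2\le\vartheta q,\qquad \Big|\ell\Big(\sum_ty_tE_t\Big)\Big|^2\le\vartheta|y|^2\quad(y\in\mathbb R^N).$$

*Then $\sum_t\|d\phi(M)[E_t]\|_2^2\le(40+64\kappa)\vartheta q$.*

**Proof.** Minimize $\operatorname{tr}D+\frac13\operatorname{tr}(D-M)^{-3}$ over diagonal matrices $D\succ M$. This function tends to infinity at the boundary of its domain and at infinity. Its Hessian, computed below, is positive definite. So the minimizer is unique and, by the implicit function theorem, smooth in $M$.

Put $R=(D-M)^{-1}$ and $\phi=R^2$. The first-order condition is $(R^4)_{aa}=1$ for all $a$. Thus $\phi$ has unit rows, $|(R^4)_{ab}|\le1$, and $(R^j)_{aa}\le1$ for $j=2,3$ by Jensen's inequality. From $(D-M)R^4=R^3$ we get

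$$D_{aa}=(MR^4)_{aa}+(R^3)_{aa}.$$

Since $g^TMg\le\operatorname{tr}D$, this proves (i). Under the hypothesis of (ii) it also gives $D_{aa}\le\kappa+1$, and hence $R\succeq I/(2\kappa+1)$.

When $M-D$ moves in a direction $Y$, the derivatives of $R^2$ and $R^4$ are

$$\mathcal AY=R^2YR+RYR^2,\qquad \mathcal BY=(\mathcal AY)\phi+\phi(\mathcal AY).$$

In an eigenbasis of $R$, with eigenvalues $x_\alpha$, these operators multiply the entry $Y_{\alpha\beta}$ by

$$A_{\alpha\beta}=x_\alpha x_\beta(x_\alpha+x_\beta),\qquad B_{\alpha\beta}=A_{\alpha\beta}(x_\alpha^2+x_\beta^2).$$

They are therefore commuting positive definite operators for the Hilbert–Schmidt product. Let $\iota$ send a vector to the corresponding diagonal matrix, and put

$$\Lambda=\iota^*\mathcal B\iota,\qquad\Gamma=\iota^*\mathcal A^2\iota.$$

The matrix $\Lambda$ is the Hessian mentioned above. Differentiating the first-order condition gives

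$$d\phi(M)[E_t]=\mathcal AE_t-\mathcal A\iota\Lambda^{-1}b_t,\qquad b_t=\iota^*\mathcal BE_t. \tag{3.3}$$

We need four estimates.

First, the columns of $R$ and $R^2$ have length at most $1$, so $\|\mathcal AE_t\|_2\le2\|E_t\|_1$.

Second, $B_{\alpha\beta}\ge x_\alpha^4/(2\kappa+1)$. Hence

$$z^T\Lambda z\ge\frac{\operatorname{tr}(R^4(\iota z)^2)}{2\kappa+1}=\frac{|z|^2}{2\kappa+1}.$$

Third, let $E=\sum_t y_tE_t$. Row $a$ of $E\phi$ has length at most $\ell(E)_a$, so

$$\sum_ty_t\,b_t^Tz=\langle E,\mathcal B\iota z\rangle\le2\|E\phi\|_2\,\|\mathcal A\iota z\|_2\le2\sqrt\vartheta\,|y|\,(z^T\Gamma z)^{1/2}.$$

This says that $\sum_tb_tb_t^T\preceq4\vartheta\,\Gamma$.

Fourth, $\mathcal B^{1/2}\iota\Lambda^{-1}\iota^*\mathcal B^{1/2}$ is an orthogonal projection. Hence $\iota\Lambda^{-1}\iota^*\preceq\mathcal B^{-1}$, and $\Gamma\Lambda^{-1}\Gamma\preceq\iota^*\mathcal A^4\mathcal B^{-1}\iota$. Since $A_{\alpha\beta}^4/B_{\alpha\beta}\le2x_\alpha^3x_\beta^3(x_\alpha+x_\beta)$, it follows that

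$$\operatorname{tr}(\Gamma\Lambda^{-1}\Gamma)\le4\sum_a(R^4)_{aa}(R^3)_{aa}\le4q.$$

The last three estimates give

$$\sum_t\|\mathcal A\iota\Lambda^{-1}b_t\|_2^2=\sum_tb_t^T\Lambda^{-1}\Gamma\Lambda^{-1}b_t\le4\vartheta\operatorname{tr}(\Lambda^{-1}\Gamma\Lambda^{-1}\Gamma)\le16(2\kappa+1)\vartheta q.$$

Together with (3.3) and the first estimate, this proves (ii). ∎

**Lemma 3.2.** *Let $B_1,\dots,B_N$ be centered, $r$-mixing random $q\times q$ matrices with $\|B_t\|_1\le1$. For $0<\varepsilon\le1$,*

$$P\Big(\max_{g,g'\in[-1,1]^q}\Big|g^T\sum_tB_t\,g'\Big|>\varepsilon N\Big)\le\frac{C}{\varepsilon^5}\,\frac qN,$$

*where $C$ depends only on $r$.*

**Proof.** *Reduction.* Replace $B_t$ by $\frac12\begin{pmatrix}0&B_t\\B_t^T&0\end{pmatrix}$. It then suffices to bound the maximum of $g^T\sum_t B_tg$ over sign vectors, for symmetric matrices of size $q_1=2q$.

Put $p_a=N^{-1}\sum_tE\ell(B_t)_a$, so that $\sum_a p_a\le1$. Split the index $a$ into $c_a=1+\lfloor q_1p_a\rfloor$ copies, and share the entry $(a,b)$ equally among its $c_ac_b$ copies. This preserves $\|B_t\|_1$, does not decrease the maximum, and at most doubles the size. Calling the new size $q$, we may assume

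$$\sum_tE\,\ell(B_t)_a\le\lambda:=2N/q\qquad\text{for all }a.$$

*A random half of the sample.* Let $s$ be uniform on $[-1,1]^N$, independent of $B=(B_t)$. Put $w_t=\max(s_t,0)^2$ and

$$M^0=\frac1\lambda\sum_tw_tB_t,\qquad\tau_a=\frac1\lambda\sum_tw_t\,\ell(B_t)_a,$$

$$\chi_a=\min(1,2/\tau_a),\qquad M_{ab}=\chi_a\chi_bM^0_{ab}.$$

Then $\ell(M)_a\le2$. So $M$ and the matrix $\widehat M=(|M_{ab}|)$ have operator norm at most $2$. Moreover,

$$\|M^0-M\|_1\le2\sum_a\tau_a(1-\chi_a)=2T,\qquad T:=\sum_a(\tau_a-2)_+. \tag{3.4}$$

*Stability.* Fix $B$. The matrix $M$ is Lipschitz in $s$; let $E_t=\partial M/\partial s_t$, defined almost everywhere. Put $e_t(a)=\sqrt{w_t}\,\chi_a\,\ell(B_t)_a/\lambda$. Then $|\partial\chi_a/\partial s_t|\le\chi_ae_t(a)$, and the product rule gives, coordinatewise,

$$\ell(E_t)\le4e_t+\widehat Me_t.$$

We have $\sum_ae_t(a)\le1/\lambda$. By the Cauchy–Schwarz inequality,

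$$\sum_a\Big(\sum_t|y_t|e_t(a)\Big)^2\le\sum_a\chi_a\tau_a\sum_t\frac{y_t^2\,\ell(B_t)_a}{\lambda}\le\frac{2|y|^2}\lambda.$$

Hence $\|E_t\|_1\le6/\lambda$ and $|\ell(\sum_t y_tE_t)|^2\le72|y|^2/\lambda$.

Put $\Phi(s)=\phi(M/\varepsilon)$. Lemma 3.1(ii) applies with $\kappa=2/\varepsilon$ and $\vartheta=72/(\lambda\varepsilon^2)$. The Poincaré inequality on the cube bounds $E_s\|\Phi-E_s\Phi\|_2^2$ by $Cq/(\lambda\varepsilon^3)$. Therefore, for every $B$,

$$E_s\|\Phi(s)-\Phi(-s)\|_2^2\le\frac{Cq}{\lambda\varepsilon^3}.$$

Now fix $s$. The matrices $\Phi(s)$ and $\Phi(-s)$ depend on disjoint groups of the $B_t$. Put $\bar\Phi(s)=E_B\Phi(s)$. Applying (3.1) to each entry and integrating in $s$, we obtain

$$E\|\Phi-\bar\Phi\|_2^2\le\frac{Cq}{\lambda\varepsilon^3}. \tag{3.5}$$

*Conclusion.* The rows of $\bar\Phi$ have length at most $1$, so the entries of $\bar\Phi^2$ are bounded by $1$. Also,

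$$|\operatorname{tr}(M\Phi^2)-\operatorname{tr}(M\bar\Phi^2)|\le4\sqrt q\,\|\Phi-\bar\Phi\|_2.$$

By Lemma 3.1(i) and two uses of (3.4), every sign vector $g$ satisfies

$$g^TM^0g\le\varepsilon q+W,\qquad W=4T+4\sqrt q\,\|\Phi-\bar\Phi\|_2+|\operatorname{tr}(M^0\bar\Phi^2)|.$$

For fixed $s$ we have $E_B\tau_a\le1$, and $\operatorname{Var}_B\tau_a\le C/\lambda$ by (3.2). Thus $ET^2\le Cq^2/\lambda$. For fixed $s$ the matrix $\bar\Phi$ is deterministic, so (3.2) also bounds the second moment of the last term of $W$ by $CN/\lambda^2$. With (3.5), we get $EW^2\le Cq^2/(\lambda\varepsilon^3)$.

Since $Ew_t=1/6$, integration in $s$ yields

$$\max_g\,g^T\sum_tB_t\,g\le12\varepsilon N+6\lambda E_sW.$$

By Chebyshev's inequality, the last term exceeds $\varepsilon N$ with probability at most $C\varepsilon^{-5}/\lambda$. Replacing $\varepsilon$ by $\varepsilon/13$ finishes the proof. ∎

For the rest of this section assume A2, with $r=\tilde\rho(k)<1$. All partitions are finite Borel partitions of $\mathbb R^d$. Fix partitions $\Pi_n$ and an infinite set $\mathcal N\subset\mathbb N$ such that

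$$\sum_{n\in\mathcal N}|\Pi_n|/n<\infty. \tag{3.6}$$

Let $G_n$ be the set of $\pm1$-valued functions that are constant on the cells of $\Pi_n$. For a partition $\mathcal Q$, write $g^{\mathcal Q}=g-E_\mu(g|\mathcal Q)$, taking the conditional expectation to be $0$ on null cells. Given a partition $\mathcal P$ and integers $L\le M$, put

$$s_{i,m,B}(u)=\frac1m\sum_{l=i+1}^{i+m}(1_Bu)(X_l),\qquad V_i(u)=\max_{m\in\mathcal N\cap[L,M]}\ \sum_{B\in\mathcal P\vee\Pi_m}|s_{i,m,B}(u)|.$$

**Lemma 3.3.** *For every $\mathcal P$ and $\delta>0$ there is $L_0$ with the following property. If $L_0\le L\le M$, and $\mathcal Q$ refines $\mathcal P$ and all $\Pi_m$ with $m\le M$, then almost surely*

$$\limsup_{n\in\mathcal N}\ \max_{g\in G_n}\ \frac1n\,\#\{0\le i<n:V_i(g^{\mathcal Q})>\delta\}\le\delta.$$

**Proof.** Fix $m\le M$ and $B\in\mathcal P\vee\Pi_m$. Null cells are almost surely never visited, so we may suppose $\mu(B)>0$.

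Let $v_i=(s_{i,m,B}(1_A))_{A\in\Pi_n\vee\mathcal Q}$. Its entries are nonnegative, with sum at most $1$. For $g\in G_n$, the number $s_{i,m,B}(g^{\mathcal Q})$ is the scalar product of $v_i$ with the vector of values of $g^{\mathcal Q}$, which lie in $[-2,2]$. Along each residue class modulo $m+k$, the matrices $\frac12(v_iv_i^T-Ev_iv_i^T)$ satisfy the hypotheses of Lemma 3.2. By (3.6) and the Borel–Cantelli lemma, almost surely along $\mathcal N$,

$$\max_{g\in G_n}\Big|\frac1n\sum_{i=0}^{n-1}s_{i,m,B}(g^{\mathcal Q})^2-E\,s_{0,m,B}(g^{\mathcal Q})^2\Big|\to0.$$

Since $\mathcal Q$ refines $\mathcal P\vee\Pi_m$, we have $\int_Bg^{\mathcal Q}d\mu=0$. Applying (3.2) on residue classes modulo $k$ gives $E\,s_{0,m,B}(g^{\mathcal Q})^2\le C\mu(B)/m$, with $C=C(k,r)$. By the Cauchy–Schwarz inequality,

$$V_i(u)^2\le\sum_{m\in\mathcal N\cap[L,M]}\sum_B\frac{s_{i,m,B}(u)^2}{\mu(B)}.$$

The upper limit in the statement is therefore at most

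$$C\delta^{-2}|\mathcal P|\sum_{m\in\mathcal N,\ m\ge L}|\Pi_m|/m,$$

which is at most $\delta$ for large $L$. ∎

**Lemma 3.4.** *Let $(X_i,Z_i)$ be stationary and ergodic, with $|Z_i|\le1$. Then, almost surely along $\mathcal N$,*

$$\Delta_n:=\sum_{A\in\Pi_n}\Big|\frac1n\sum_{i=1}^nZ_i1_A(X_i)-EZ_01_A(X_0)\Big|\to0.$$

**Proof.** A shift changes $\Delta_n$ by at most $2/n$, so $\limsup_{n\in\mathcal N}\Delta_n$ is almost surely constant. Suppose that it exceeds $2\varepsilon>0$. We shall construct too many nearly orthogonal sequences correlated with $(Z_i)$.

Let $z(x)=E(Z_0|X_0=x)$, and choose $\mathcal Q_0$ with $\int|z-E_\mu(z|\mathcal Q_0)|\,d\mu\le\varepsilon/2$. If $\mathcal Q$ refines $\mathcal Q_0$, then $|Eg^{\mathcal Q}(X_0)Z_0|\le\varepsilon$ for all $g\in G_n$. Note that $\Delta_n$ is the largest deviation of $n^{-1}\sum_{i\le n} g(X_i)Z_i$ from its mean, over $g\in G_n$. The contribution of $E_\mu(g|\mathcal Q)$ to this deviation tends to $0$ uniformly in $g$, by Birkhoff's theorem on the cells of $\mathcal Q$. Hence

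$$\limsup_{n\in\mathcal N}\ \max_{g\in G_n}\ \frac1n\sum_{l=1}^ng^{\mathcal Q}(X_l)Z_l>\varepsilon\quad\text{a.s.} \tag{3.7}$$

*Choice of scales.* Fix an integer $J>20/\varepsilon^2$ and put $\delta=1/(8J)$. We choose $L_j\le M_j$ and $\mathcal Q_j$ for $j=1,\dots,J$ in turn. Let $V^j_i$ denote $V_i$ formed with $(\mathcal Q_{j-1},L_j,M_j)$.

Take $L_j\ge L_0(\mathcal Q_{j-1},\delta)$, with $L_j\ge M_{j-1}/\delta$ if $j>1$. By Lemma 3.3, we may take $L_j$ so large that the following event has probability at least $1-\delta$:

(α) for all $j'<j$, all $n\in\mathcal N$ with $n\ge L_j$, and all $g\in G_n$, at most $2\delta n$ indices $0\le i<n$ satisfy $V_i^{j'}(g^{\mathcal Q_{j-1}})>\delta$.

By (3.7), take $M_j$ so large that the following event has probability at least $1-\delta$:

(β) some $n\in\mathcal N\cap[L_j,M_j]$ and $g\in G_n$ satisfy $\sum_{l=1}^ng^{\mathcal Q_{j-1}}(X_l)Z_l>\varepsilon n$.

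Let $\mathcal Q_j$ be the common refinement of $\mathcal Q_{j-1}$ and the $\Pi_m$ with $m\le M_j$.

Call $i$ *$j$-good* if (α) and (β) hold at stage $j$ for the sequence shifted by $i$. By Birkhoff's theorem, we can fix a trajectory and an integer $N\ge M_J/\delta$ such that, for each $j$, at most $3\delta N$ indices $0\le i<N$ fail to be $j$-good.

*Construction of layers.* For $j=J,J-1,\dots,1$ we build a layer of disjoint integer intervals in $(0,N]$, each carrying a function $u$. Call $i\in[0,N)$ *admissible* for layer $j$ if:

- $i$ is $j$-good and $i\le N-M_j$;
- for each $j'>j$, the window $(i,i+M_j]$ either misses layer $j'$, or lies inside one of its intervals and satisfies $V^j_i(u)\le\delta$ for the function $u$ carried by that interval.

Scan from $i=0$. If $i$ is admissible, take $n$ and $g$ from (β), add the interval $(i,i+n]$ with $u=g^{\mathcal Q_{j-1}}$, and move to $i+n$. Otherwise move to $i+1$.

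The first condition excludes at most $4\delta N$ indices. Layer $j'>j$ has at most $N/L_{j'}$ intervals, so at most $2M_jN/L_{j'}\le2\delta N$ windows straddle one of their endpoints. By (α), applied at the start of each interval of layer $j'$, at most $2\delta N$ further indices are excluded by that layer. In all, at most $4J\delta N=N/2$ indices are inadmissible. If $l$ is left uncovered, then $l-1$ is inadmissible. So every layer covers at least $N/2$ points.

*Contradiction.* Put $c_j(l)=u(X_l)$ on each interval of layer $j$, and $c_j(l)=0$ elsewhere. Then $|c_j(l)|\le2$ and $\sum_lc_j(l)Z_l\ge\varepsilon N/2$.

On an interval of layer $j$ of length $n$, the carried function is bounded by $2$ and constant on the cells of $\mathcal Q_{j-1}\vee\Pi_n$. Admissibility therefore gives $|\sum_lc_j(l)c_{j'}(l)|\le2\delta N$ for $j<j'$. By the Cauchy–Schwarz inequality,

$$(J\varepsilon N/2)^2\le N\sum_{l=1}^N\Big(\sum_jc_j(l)\Big)^2\le N^2(4J+2\delta J^2).$$

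Thus $\varepsilon^2/4<5/J$, contrary to the choice of $J$. ∎

## 4 Proof of the main results

**Proof of Theorem 2.2.** (a) Write $Y_1^n=(Y_1,\dots,Y_n)$. We use the conditional Shannon–McMillan–Breiman theorem [14, Appendix B]. It states that if $\mathcal G$ is a sub-$\sigma$-field preserved by the shift of an ergodic system, and $p_n(\cdot|\mathcal G)$ is the conditional law of the finitely valued $Y_1^n$, then

$$-\frac1n\log p_n(Y_1^n|\mathcal G)\to h(\mathcal G):=\inf_n\frac1nH(Y_1^n|\mathcal G)\quad\text{a.s.}$$

Let $\mathcal X=\sigma(X_i,i\in\mathbb Z)$. For a finite partition $\mathcal Q$, let $\mathcal Q(x)$ be the cell containing $x$, and let $\mathcal X_{\mathcal Q}=\sigma(\mathcal Q(X_i),i\in\mathbb Z)$. Along increasing partitions that generate the Borel sets, $H(Y_1^n|\mathcal X_{\mathcal Q})\downarrow H(Y_1^n|\mathcal X)$. Exchanging two infima gives $h(\mathcal X_{\mathcal Q})\downarrow h(\mathcal X)$. So, with $\varepsilon=c/4$, we can fix $\mathcal Q$ such that almost surely, for large $n$,

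$$p_n(Y_1^n|\mathcal X)\le e^{\varepsilon n}p_n(Y_1^n|\mathcal X_{\mathcal Q}). \tag{4.1}$$

Write $p(y|x)$ and $p(y|\mathcal Q(x))$ for the conditional probabilities of $Y_0=y$ given $X_0$ and given its cell. Put $\nu_{\mathcal Q}(dx,y)=\mu(dx)\,p(y|\mathcal Q(x))$. The *type* of a sample is the table of counts of the pairs $(\mathcal Q(x_i),y_i)$. Let $T_n$ be the permutation-invariant set of samples whose type has $\nu_{\mathcal Q}^{\otimes n}$-probability at least $e^{-\varepsilon n}$, and for which

$$\prod_ip(y_i|\mathcal Q(x_i))\le e^{\varepsilon n}\prod_ip(y_i|x_i).$$

Almost surely, the observed sample lies in $T_n$ for large $n$. The first requirement follows from Birkhoff's theorem and the standard lower bound on the probability of a type [11, Chapter 11]. The second follows from Birkhoff's theorem and $H(Y_0|X_0)\le H(Y_0|\mathcal Q(X_0))$.

Let $P'$ be the law under which the covariates keep their distribution and $Y_1^n$ is drawn from $p_n(\cdot|\mathcal X_{\mathcal Q})$. Under both $P'$ and $\nu_{\mathcal Q}^{\otimes n}$, given the cells and the responses, the $X_i$ are independent with laws $\mu(\cdot|\mathcal Q(X_i))$. So a permutation-invariant event has the same conditional probability, given the type, under these two laws. Therefore

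$$
\begin{aligned}
P\big(\text{the sample is in }A_n\cap T_n\text{ and (4.1) holds}\big)&\le e^{\varepsilon n}P'(A_n\cap T_n)\\
&\le e^{2\varepsilon n}\nu_{\mathcal Q}^{\otimes n}(A_n\cap T_n)\\
&\le e^{3\varepsilon n}\nu^{\otimes n}(A_n).
\end{aligned}
$$

This is summable, and (a) follows from the Borel–Cantelli lemma.

(b) The shuffled covariates are i.i.d. with law $\mu$. Given that they equal $x=(x_1,\dots,x_n)$, let $a_x$ be the law of the shuffled responses, and let $b_x=\bigotimes_ip(\cdot|x_i)$. Let $W(x)$ be the transportation distance between $a_x$ and $b_x$ for the normalized Hamming metric. It suffices to show that $\int W\,d\mu^{\otimes n}\to0$, since we may then couple optimally for each $x$.

By duality, $W(x)=\int f(x,y)\,a_x(dy)$, where $f(x,\cdot)$ is $1$-Lipschitz and has $b_x$-mean zero. In particular $|f|\le1$. These are finite linear programs, so $f$ and the optimal coupling can be chosen measurably.

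Let $\bar f_n$ be the average of $f$ over simultaneous permutations of $x$ and $y$. It is still Lipschitz in $y$ and centered, and its expectation at the observed sample is $\int W\,d\mu^{\otimes n}$. The bounded differences inequality gives $\nu^{\otimes n}(\bar f_n>\varepsilon)\le e^{-2n\varepsilon^2}$ for every $\varepsilon>0$. By (a), $\limsup\bar f_n\le0$ almost surely at the observed sample. Fatou's lemma completes the proof. ∎

**Proof of Theorem 2.1.** We may assume $|\psi|\le1$. Put $Z_i=\psi(Y_i)$ and $z(x)=E(Z_0|X_0=x)$.

We prove almost sure convergence along $\mathcal N$, where $\mathcal N$ is either any infinite set with $\sum_{n\in\mathcal N}(nh_n^d)^{-1}<\infty$ or, in cases (i) and (ii), all of $\mathbb N$. By A4, every infinite set of integers contains a set of the first kind. So convergence in probability follows as well.

*Step 1: cells.* Fix an integer $R\ge1$ and $\eta\in(0,1)$. Divide $[-R,R)^d$ into dyadic cubes whose side is the largest $2^{-s}\le\eta h_n$ with $s\in\{0,1,\dots\}$. Let $\Pi_n$ consist of these cubes and the complement $O$ of their union. Then $|\Pi_n|\le Ch_n^{-d}$. We claim that $\Delta_n\to0$ almost surely along $\mathcal N$.

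For $\mathcal N$ of the first kind this is Lemma 3.4.

In case (i), monotonicity of $h_n$ shows that the grid $\{\lceil\gamma^j\rceil\}$ is of the first kind for each $\gamma>1$. The partitions are nested, so $\Delta_n\le\Delta_{n'}+2(1-n/n')$ for $n\le n'$. Hence $\limsup\Delta_n\le2(1-1/\gamma)$, and we let $\gamma\downarrow1$.

In case (ii), uniform approximation reduces the claim to finitely valued $Z_i$. For i.i.d. pairs, $E\Delta_n\le(|\Pi_n|/n)^{1/2}\to0$, and the bounded differences inequality makes $\{\Delta_n>\varepsilon\}$ exponentially unlikely. Theorem 2.2(a) then gives the claim.

*Step 2: kernels.* Choose $a,b>0$ with $K\ge b$ on $[-a,a]^d$. For $H\ge0$, let $\|H\|_*$ be the sum of the suprema of $H$ over the cubes of a grid of side $a$. By A3, $\|K\|_*<\infty$. Put

$$S_h(x)=\int K((x-u)/h)\,\mu(du),$$

which is positive for $\mu$-almost all $x$. If $I$ is a grid cube and $x\in u+hI$, then $S_h(x)\ge b\,\mu(u+hI)$. This gives the covering bound used in [13]:

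$$\int\frac{H((x-u)/h)}{S_h(x)}\,\mu(dx)\le\frac{\|H\|_*}{b}\qquad\text{for all }u,h. \tag{4.2}$$

For a signed measure $\zeta$, put $T_h\zeta(x)=S_h(x)^{-1}\int K((x-u)/h)\,\zeta(du)$. By (4.2), the operators $f\mapsto T_h(f\mu)$ are uniformly bounded on $L_1(\mu)$. For bounded, uniformly continuous $f$ and any $t>0$, (4.2) also gives

$$\|T_h(f\mu)-f\|_{L_1(\mu)}\le\sup_{|x-u|\le th}|f(x)-f(u)|+\frac{2\|f\|_\infty}{b}\,\|K1_{\{|\cdot|>t\}}\|_*.$$

Let $h\to0$ and then $t\to\infty$. By density, $T_h(z\mu)\to z$ in $L_1(\mu)$.

Let $\omega_n=n^{-1}\sum_{i\le n}Z_i\delta_{X_i}$, and put $K^\eta(x)=\sup_{\|v\|_\infty\le\eta}|K(x+v)-K(x)|$. By A3 and dominated convergence, $\|K^\eta\|_*\to0$ as $\eta\to0$. Move the mass of $\omega_n-z\mu$ in each cube of $\Pi_n$ to a corner of that cube. Then (4.2) yields

$$b\,\|T_{h_n}(\omega_n-z\mu)\|_{L_1(\mu)}\le\|K\|_*\Big(\Delta_n+\mu(O)+\frac1n\sum_{i\le n}1_O(X_i)\Big)+2\|K^\eta\|_*.$$

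Let $n\to\infty$ along $\mathcal N$, then $R\to\infty$ and $\eta\to0$. We obtain $T_{h_n}\omega_n\to z$ in $L_1(\mu)$ almost surely. Taking $\psi=1$ gives likewise $T_{h_n}\mu_n\to1$, where $\mu_n$ is the empirical measure of the covariates.

The estimate $z_n(x)=\int\psi(y)F_n(dy|x)$ satisfies $|z_n|\le1$ and $z_n\,T_{h_n}\mu_n=T_{h_n}\omega_n$. Hence $|z_n-T_{h_n}\omega_n|\le|1-T_{h_n}\mu_n|$, which proves (2.1).

*Step 3: the mode.* Fix an outcome for which (2.1) holds along $\mathcal N$ for every $\psi=1_{(-\infty,y]}$ with $y$ rational. Every subsequence has a further subsequence along which $F_n(y|x)\to F(y|x)$ for all rational $y$ and $\mu$-almost all $x$. Then $d_L(F_n(\cdot|x),F(\cdot|x))\to0$ for these $x$. When $F(\cdot|x)\in\mathcal C$, the selected $H_j$ satisfies

$$d_L(H_j,F(\cdot|x))\le2\,d_L(F_n(\cdot|x),F(\cdot|x))+1/n.$$

By A5, $\Theta_n(x)\to\Theta(x)$ for $\mu$-almost all $x$ along the further subsequence. This proves (2.2). ∎

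**Proof of Proposition 2.1.** As in the counterexamples of [1] and [20], we let an ergodic process imitate other processes for long times.

Let $f_\pm$ be the normal densities with means $\pm1$ and variance $4$, and let $f_0=(f_++f_-)/2$. The logarithm of any mixture of $f_+$ and $f_-$ has second derivative at most $-1/4+1/16$. So all these mixtures are strictly log-concave.

We shall choose smooth functions $\psi_j(x,y)$ with disjoint supports, $|\psi_j|\le f_0$ and $\int\psi_j\,dy=0$. Let $\sigma^{(j)}$ be independent stationary symmetric Markov chains on $\{-1,1\}$, independent of the covariates, with switching probabilities $p_j\in(0,1/2)$. Given the chains and the covariates, draw the $Y_i$ independently with densities

$$f_0+\sum_j\sigma^{(j)}_i\psi_j(X_i,\cdot).$$

This *full model* is a factor of a product of mixing processes, so it is ergodic. Its conditional density is $f_0$, and $\Theta\equiv0$.

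The two *frozen models* of stage $j$ are obtained by deleting all $\psi_l$ with $l>j$ and replacing $\sigma^{(j)}$ by the constant $+1$ or $-1$. They are ergodic, with conditional densities $f_0\pm\psi_j$.

For (a), take $\psi_j=\frac12\chi(x-x_j)(f_+-f_-)(y)$, where $\chi$ is smooth and compactly supported, $0\le\chi\le1$ and $\chi(0)=1$. The frozen modes at $x_j$ are $\pm1$.

For (b), let $\psi_j=\psi_j(y)$ consist of a positive and a negative peak of equal area, in a short subinterval of $(1/2,1)$. Since $f_0\ge e^{-1/8}f_0(0)$ there, the peaks can be shaped so that each of $f_0\pm\psi_j$ has a unique maximizer, lying in that subinterval.

In both cases $\iint|\psi_j|\,d\mu\,dy$ can be made arbitrarily small, by taking $x_j$ far away or the subinterval short.

If the estimate is inconsistent in some frozen model, we are done. Otherwise proceed inductively. Choose $n_j>n_{j-1}$ so that, in both frozen models of stage $j$, the following event has probability at least $3/4$:

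- in case (a), $x_j\in C_{n_j}$ and $|\Theta_{n_j}(x_j)|\ge1/4$;
- in case (b), $\mu\{|\Theta_{n_j}|\ge1/4\}\ge1/2$.

Then put $p_j=1/(8n_j)$, and choose $\psi_{j+1}$ with $\iint|\psi_{j+1}|\,d\mu\,dy\le2^{-j}/(8n_j)$.

The law of the first $n_j$ observations of the full model is within total variation distance $1/4$ of the equal mixture of the two frozen laws. So in the full model the event above has probability at least $1/2$ for every $j$, although $\Theta\equiv0$. ∎
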